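# The least Sobolev seminorm of a function interpolating training data

Claude

*Autonomous unpublished manuscript*

## Abstract

The empirical error of perceptron networks can be bounded through a Sobolev-type seminorm of a function interpolating the data. It is determined how large this seminorm has to be. For every sample of subexponential size with $d$ inputs and outputs $\pm1$, the least seminorm is $(\pi/\mathscr C+o(1))^d$, where $\mathscr C=0.5409\ldots$ is the Hörmander–Bernhardsson constant. The best constant in the estimate of variation with respect to half-spaces by the seminorm is $(\mathscr C/\pi)^d$ up to a factor $d^{O(\ln d)}$. The exact base comes from a new sharp inequality for band-limited functions. For samples given by Boolean functions, both the typical and the largest growth rate of the least seminorm are expressed by one extremal problem on the real line.

## 1 Introduction

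A network with fewer hidden units than training examples usually cannot fit the examples exactly, so one looks for properties of the data that keep its error small. Kůrková [12], [13] proposed the existence of an interpolating function with a moderate value of
$$\|f\|_{d,1,\infty}=\max_{|\alpha|=d}\|D^\alpha f\|_{L_1(\mathbb R^d)}.$$
Her argument uses a theorem of Kainen, Kůrková and Vogt [10]: for $d$ odd, the variation of a sufficiently decaying $f$ with respect to half-spaces is at most $k_d\|f\|_{d,1,\infty}$. Up to a power of $d$, the constant $k_d$ equals $(e/2\pi)^{d/2}=(0.6577\ldots)^d$. To our knowledge this is the best published constant. Later embedding theorems for variation spaces [14], [15] optimize the order of smoothness rather than the dependence on $d$. Shafrir [17] found the best constant in a related inequality, which bounds the supremum norm by the integral of the Euclidean norm of the tensor of $d$-th derivatives.

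In this paper, we ask how large the seminorm of an interpolating function must be. We show that the answer is governed by the number
$$\Lambda=\mathscr C/\pi=0.17218\ldots,$$
known from the problem of point evaluation of band-limited functions [5], [9]. Attaining the value 1 at a single point already requires a seminorm of about $\Lambda^{-d}=(5.8077\ldots)^d$. The same base is optimal for variation with respect to half-spaces (Theorem 4.5). The bases coincide because the sharp bound on a value of a band-limited function also holds for the integral of the modulus of its Fourier transform (Theorem 3.2). Finally, we find the growth rates for samples defined by Boolean functions (Theorem 5.3). For such samples, the estimate in [12] is a lower bound with base about $2.15$.

## 2 Seminorms of interpolating functions

For a sample $z=\{(u_i,v_i)\in\mathbb R^d\times\mathbb R,\ i=1,\dots,m\}$ with distinct inputs, the *empirical error* is $\mathcal E_z(f)=\frac1m\sum_i(f(u_i)-v_i)^2$. Let $\vartheta$ be the Heaviside function, $H_d$ the set of characteristic functions of closed half-spaces of $\mathbb R^d$, and $span_nH_d$ the set of linear combinations of $n$ of them.

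The *variation with respect to half-spaces* $\|\cdot\|_{H_d}$ is the Minkowski functional of the uniform closure of $conv\,(H_d\cup-H_d)$. It dominates the supremum norm, and its balls are uniformly closed. The uniform law of large numbers for half-spaces gives the following estimate [3]:
$$f(x)=\int w(\tau)\,\vartheta(a(\tau)\cdot x+b(\tau))\,d\nu(\tau)\ \text{ for all }x\quad\Longrightarrow\quad\|f\|_{H_d}\le\int|w|\,d\nu.\tag{1}$$

Let $\mathcal F_d$ consist of the real functions in $C^d(\mathbb R^d)$ that vanish at infinity and have finite seminorm. The seminorm is invariant under translations and under dilations $x\mapsto Rx$. We study
$$s(z)=\inf\{\|f\|_{d,1,\infty}:f\in\mathcal F_d,\ \mathcal E_z(f)=0\},\qquad\kappa_d=\sup_{0\ne f\in\mathcal F_d}\frac{\|f\|_{H_d}}{\|f\|_{d,1,\infty}}.$$
The letters $c,C$ denote absolute constants, which may change from line to line.

**Lemma 2.1** *Every $f\in\mathcal F_d$ is a limit, both uniformly and in the seminorm, of functions from $C_c^\infty(\mathbb R^d)$.*

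**Proof.** Let $\eta\in C_c^\infty$ be real, even and equal to 1 near zero. Let $\rho$ be its inverse Fourier transform, $\rho_R=R^{-d}\rho(\cdot/R)$, and $f_R=f*(\rho_{1/R}-\rho_R)$. Then $f_R\to f$ uniformly as $R\to\infty$. For $|\alpha|=d$, integration by parts gives $\int D^\alpha f=\pm\lim_R\int f(Rx)D^\alpha\eta(x)\,dx=0$. Hence $D^\alpha f_R\to D^\alpha f$ in $L_1$.

The Fourier transform of $\rho_{1/R}-\rho_R$ vanishes near zero, so this kernel equals $\sum_j\partial_j^d\psi_j$ with Schwartz functions $\psi_j$. Thus $f_R$ and all its derivatives are integrable, and $f_R\,\eta(\cdot/T)\to f_R$ in both senses as $T\to\infty$. □

For $\phi\in L_1(\mathbb R^p)$ put $\hat\phi(\xi)=\int\phi(x)e^{-i\xi\cdot x}dx$ and $\|\phi\|_A=(2\pi)^{-p}\|\hat\phi\|_1$. Let $B_\lambda$ be the space of continuous integrable functions $\phi:\mathbb R\to\mathbb C$ with $\hat\phi=0$ outside $[-\lambda,\lambda]$. We use the $L_1$ forms of two classical inequalities [1]:

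- *Bernstein:* $\|\phi'\|_1\le\lambda\|\phi\|_1$ for $\phi\in B_\lambda$.
- *Bohr–Favard:* $\|\phi\|_1\le\frac\pi2\lambda^{-r}\|\phi^{(r)}\|_1$ if $\hat\phi=0$ on $(-\lambda,\lambda)$.

The number $\Lambda$ is the least constant such that
$$|\phi(x)|\le\Lambda\lambda\|\phi\|_1\qquad(\phi\in B_\lambda,\ x\in\mathbb R).\tag{2}$$
Hörmander and Bernhardsson [9] showed that $\mathscr C=\pi\Lambda$ lies between $0.5409288219$ and $0.5409288220$. There is a real $\varphi\in B_1$ with $\varphi(0)=1$ and $\|\varphi\|_1=1/\Lambda$. It was characterized in [5].

**Proposition 2.2** *For every sample, $s(z)\le\Lambda^{-d}\sum_i|v_i|$. Moreover, $\kappa_d\ge\Lambda^d$.*

**Proof.** The function $\Phi(x)=\prod_j\varphi(x_j)$ satisfies $\|\Phi\|_{H_d}\ge\Phi(0)=1$, and $\|\Phi\|_{d,1,\infty}\le\Lambda^{-d}$ by Bernstein's inequality. As $R\to\infty$, the matrix $[\Phi(R(u_i-u_j))]$ tends to the identity. So $z$ is interpolated by $\sum_ic_i\Phi(R(x-u_i))$ with $c_i\to v_i$. □

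## 3 An inequality for band-limited functions

To bound variation, we need (2) with $\|\phi\|_A$ on the left. We first treat trigonometric polynomials $T(x)=\sum_{|k|\le N}T_ke^{ikx}$, writing $\|T\|$ for the mean of $|T|$ over a period.

Solving a bounded moment problem by a conformal map is a classical device [2]. Here we apply it to matrices and exploit the fact that the tangent has nonnegative Taylor coefficients. We need two results from operator theory (see [6]). Matrices carry the operator norm, and $\operatorname{Re}X=(X+X^*)/2$.

- *Carathéodory–Schur theorem.* Square matrices $S_0,\dots,S_N$ are the first Taylor coefficients of an analytic function on the unit disc with norm at most 1 if and only if the block lower triangular matrix $[S_{i-j}]_{0\le j\le i\le N}$ has norm at most 1.
- *Von Neumann's inequality.* If $h$ is a scalar analytic function on the disc, $\operatorname{Re}h\ge0$, and $\|X\|<1$, then $\operatorname{Re}h(X)\ge0$.

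**Proposition 3.1** *If $|T(0)|\le L\|T\|$ for all trigonometric polynomials of degree at most $N$, then $\sum_k|T_k|\le L\|T\|$ for all of them.*

**Proof.** Clearly $L\ge1$. By the Hahn–Banach theorem, some function $g$ with $|g|\le L$ has Fourier coefficients $g_k=1$ for $|k|\le N$. Taking its real part, we may assume that $g$ is real. The real part of $G(w)=1+2\sum_{k\ge1}g_kw^k$ is the Poisson integral of $g$.

Fix $0<a<\pi/(4L)$. The tangent maps the strip $|\operatorname{Re}\zeta|<\pi/4$ onto the unit disc. So $\tan(aG(w))=\sum t_kw^k$ is bounded by 1, and $[t_{i-j}]_{0\le j\le i\le N}$ has norm at most 1. The numbers $t_0,\dots,t_N$ are also the first coefficients of $\tan\big(a(1+2w+\dots+2w^N)\big)$.

Given $T$, choose $\epsilon_k$ of modulus 1 with $T_k\bar\epsilon_k=|T_k|$, and put
$$U_k=\begin{pmatrix}0&\epsilon_k\\ \bar\epsilon_{-k}&0\end{pmatrix},\qquad P(w)=U_0+2\sum_{k=1}^NU_kw^k.$$
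Then $\|U_k\|=1$ and $U_k^*=U_{-k}$. For small $w$, write $\tan(aP(w))=\sum S_kw^k$. Since the coefficients of the tangent are nonnegative, expanding the powers of $P$ gives
$$\|S_k\|\le t_k\qquad(0\le k\le N).$$
Therefore $[S_{i-j}]$ has norm at most 1, and some analytic $S(w)$ of norm at most 1 has first coefficients $S_0,\dots,S_N$. As $\|S(0)\|\le\tan a<1$, the maximum principle gives $\|S(w)\|<1$ throughout the disc.

Let $F(w)=\arctan S(w)$. Von Neumann's inequality for $\pi/4\pm\arctan$ gives $\|\operatorname{Re}F(w)\|\le\pi/4$. Since $\arctan(\tan Y)=Y$ for $\|Y\|<\pi/4$, we also have $F(w)=aP(w)+O(w^{N+1})$. Thus for $\rho<1$, the upper right entry of $a^{-1}\operatorname{Re}F(\rho e^{ix})$ is bounded by $\pi/(4a)$ and has Fourier coefficients $\rho^{|k|}\epsilon_k$ for $|k|\le N$. Integrating its conjugate against $T$, we get
$$\sum_k\rho^{|k|}|T_k|\le\frac{\pi}{4a}\|T\|.$$
Let $\rho\to1$ and $a\to\pi/(4L)$. □

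**Theorem 3.2** *Every $\phi\in B_\lambda$ satisfies $\|\phi\|_A\le\Lambda\lambda\|\phi\|_1$, and the constant is the best possible.*

**Proof.** Write $\operatorname{sinc}x=(\sin x)/x$. We have $\sum_j\operatorname{sinc}^2(x/2+\pi j)=1$. So (2), applied to $T(x)\operatorname{sinc}^2(x/2)\in B_{N+1}$, gives the hypothesis of Proposition 3.1 with $L=2\pi\Lambda(N+1)$.

By dilation, assume $\lambda=1$. The function $T(x)=\sum_j\phi(N(x+2\pi j))$ has coefficients $\hat\phi(k/N)/(2\pi N)$, and $\|T\|\le\|\phi\|_1/(2\pi N)$. Hence $\sum_k|\hat\phi(k/N)|\le2\pi\Lambda(N+1)\|\phi\|_1$. Divide by $2\pi N$ and let $N\to\infty$. Optimality follows from $|\phi(0)|\le\|\phi\|_A$. □

## 4 The best constant in the estimate of variation

For an integer $r\ge2$, put $q=1+1/r$. Let $V_\lambda$ be the de la Vallée Poussin operator whose Fourier multiplier is 1 on $[-\lambda,\lambda]$, zero outside $[-q\lambda,q\lambda]$, and linear in between. Its kernel is a combination of two Fejér kernels and has $L_1$-norm at most $(q+1)/(q-1)=2r+1$. With the Bohr–Favard inequality, this gives
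$$\|\phi-V_\lambda\phi\|_1\le3r\|\phi\|_1,\qquad\|\phi-V_\lambda\phi\|_1\le5r\lambda^{-r}\|\phi^{(r)}\|_1.\tag{3}$$
Applying $V_\lambda$ in all variables at once would cost an exponential factor. The next proof avoids this by choosing each cut-off according to the frequencies met in the variables already treated.

**Proposition 4.1** *For $p\ge2$ and every Schwartz function $\phi$ on $\mathbb R^p$,*
$$\|\phi\|_A\le p^{c\ln p}\Lambda^p\Big(\|\phi\|_1+\sum_{j=1}^p\|\partial_j^{p+1}\phi\|_1\Big).$$

**Proof.** Let $r=p+1$. For $\lambda>0$, put $\lambda_l=2^l\lambda$ and $Q_l=I-V_{\lambda_l}$. For a function of one variable, apply Theorem 3.2 to each term of $\phi=(\phi-Q_0\phi)+\sum_{l\ge0}(Q_l\phi-Q_{l+1}\phi)$. This gives
$$\|\phi\|_A\le\Lambda q\Big(\lambda\|\phi\|_1+3\sum_{l\ge0}\lambda_l\|Q_l\phi\|_1\Big).\tag{4}$$
We prove by induction on $k\le p$ that functions on $\mathbb R^k$ satisfy
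$$\|\phi\|_A\le b_k\Lambda^k\Big(\mu^k\|\phi\|_1+\mu^{k-r}\sum_{j\le k}\|\partial_j^r\phi\|_1\Big)\qquad\text{for all }\mu>0,$$
where $b_0=1$ and $b_k=b_{k-1}q^2(30r^2)^{1/(r-k+1)}$. By dilation it suffices to take $\mu=1$. Denote the bracket by $X$.

Take the Fourier transform in the first $k-1$ variables, apply (4) in the last variable, and integrate. For each fixed $x_k$, apply the induction hypothesis to $\phi$ with $\mu=1$ and to $Q_l\phi$ with $\mu=\lambda_l$. By (3),
$$\|\phi\|_A\le b_{k-1}\Lambda^kq\Big(\lambda+15r\sum_{l\ge0}\lambda_l^{k-r}\Big)X\le b_{k-1}\Lambda^kq\lambda\,(1+30r\lambda^{k-r-1})X.$$
The choice $\lambda^{r-k+1}=30r^2$ completes the induction. Finally, $b_p\le e^2(30r^2)^{\ln r}$. □

We pass to half-spaces by Fourier inversion in polar coordinates (compare [11], [14]). For a real Schwartz function $g$ on $\mathbb R^p$, $\omega\in S^{p-1}$ and $b\in\mathbb R$, let
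$$w_g(\omega,b)=(2\pi)^{-p}\operatorname{Re}\int_0^\infty i\tau^p\hat g(\tau\omega)e^{i\tau b}\,d\tau.$$
Let $I_p$ be the set of multi-indices with $|\alpha|\le p+2$ and at most two nonzero entries. It has at most $Cp^4$ elements.

**Proposition 4.2** *For $p\ge2$, we have $g(x)=\iint w_g(\omega,b)\,\vartheta(\omega\cdot x-b)\,db\,d\omega$ and*
$$\|w_g\|_1\le p^{c\ln p}\Lambda^p\sum_{\alpha\in I_p}\|D^\alpha g\|_1.$$

**Proof.** Put $\Psi(\tau)=\tau^p\hat g(\tau\omega)$. Two integrations by parts give $(1+b^2)|w_g|\le(2\pi)^{-p}\int_0^\infty(|\Psi|+|\Psi''|)\,d\tau$. So $w_g$ is integrable. Its primitive in $b$ vanishing at $-\infty$ is $(2\pi)^{-p}\operatorname{Re}\int_0^\infty\tau^{p-1}\hat g(\tau\omega)e^{i\tau b}d\tau$, which yields the representation. Moreover,
$$\|w_g\|_1\le\frac{\pi}{(2\pi)^p}\int\Big(|\xi||\hat g|+\frac{p^2|\hat g|}{|\xi|}+2p\sum_j|\partial_j\hat g|+\sum_{j,k}|\xi_j\,\partial_j\partial_k\hat g|\Big)d\xi.$$
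On $|\xi|\le1$, the second term contributes at most $Cp^2\Lambda^p\|g\|_1$, because $\Lambda>1/(2\pi)$ and the areas of unit spheres are bounded. The rest is at most $Cp^2\sum_{|\gamma|\le1,|\delta|\le2}\|D^\gamma(x^\delta g)\|_A$. By Proposition 4.1,
$$\|w_g\|_1\le p^{c\ln p}\Lambda^p\sum_{\alpha\in I_p,\,|\delta|\le2}\|D^\alpha(x^\delta g)\|_1.\tag{5}$$

To remove the weights $x^\delta$, fix a nonnegative Schwartz function $\chi_1\in B_1$ with integral 1, and put $\chi(x)=\prod_jp^{-1}\chi_1(x_j/p)$. Bernstein's inequality gives $\|D^\gamma(x^\delta\chi)\|_1\le Cp^{2-|\gamma|}$ for $|\delta|\le2$ and all $\gamma$.

We have $g=\int\chi(\cdot-a)g\,da$, and $\|w_g\|_1$ is unchanged by translations of $g$. Hence $\|w_g\|_1\le\int\|w_{g_a}\|_1\,da$, where $g_a=\chi\,g(\cdot+a)$. For $\alpha\in I_p$, the Leibniz rule gives
$$\int\|D^\alpha(x^\delta g_a)\|_1\,da\le Cp^2\sum_{\gamma\le\alpha}\binom\alpha\gamma p^{-|\gamma|}\|D^{\alpha-\gamma}g\|_1\le Cp^2\Big(1+\frac1p\Big)^{p+2}\max_{\beta\in I_p}\|D^\beta g\|_1.$$
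It remains to apply (5) to each $g_a$. □

This estimate is not invariant under dilations, so we must sum it over scales. We reserve five variables for this purpose.

For $h$ on $\mathbb R^5$ and $\omega\in S^4$, let $R_\omega h(t)$ be the integral of $h$ over the hyperplane $\omega\cdot y=t$. Its Fourier transform in $t$ is $\hat h(\tau\omega)$. Fix a real even Schwartz function $\psi$ with $\hat\psi$ supported in $1\le|\tau|\le4$ and $\sum_{l\in\mathbb Z}\hat\psi(2^{-l}\tau)=1$ for $\tau\ne0$. Let $\Delta_l$ be convolution in $t$ with $2^l\psi(2^lt)$.

The next lemma uses a standard tool for $L_1$ estimates, Gustin's *boxing inequality* [7], [16]. It states that a bounded open set $\Omega\subset\mathbb R^5$ with smooth boundary can be covered by balls whose radii satisfy $\sum_i\rho_i^4\le C\,\mathrm{area}(\partial\Omega)$.

**Lemma 4.3** *For real $h\in C_c^\infty(\mathbb R^5)$,*
$$J(h):=\sum_{l\in\mathbb Z}2^l\int_{S^4}\|\Delta_lR_\omega h\|_1\,d\omega\le C\|\nabla h\|_1.$$

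**Proof.** First let $h$ be measurable, bounded by 1 and supported in the unit ball. The terms with $l\le0$ are at most $C2^l$. For $l>0$, the region $|t|>2$ contributes at most $C4^{-l}$ to the integral, by the decay of $\psi$. By the Cauchy–Schwarz inequality and Plancherel's theorem, the region $|t|\le2$ contributes at most
$$C\Big(\int_{S^4}\int_{|\tau|\ge2^l}|\hat h(\tau\omega)|^2\,d\tau\,d\omega\Big)^{1/2}\le C4^{-l}\|h\|_2.$$
So $J(h)\le C$. Translations and dyadic dilations give $J(h)\le C\rho^4$ when $|h|\le1$ and $h$ is supported in a ball of radius $\rho$.

Splitting $\Omega$ into disjoint pieces contained in the covering balls, we get $J(1_\Omega)\le C\,\mathrm{area}(\partial\Omega)$. For smooth $h$, write $h=\int_0^\infty(1_{\{h>\tau\}}-1_{\{h<-\tau\}})\,d\tau$ and use Sard's theorem and the coarea formula. □

**Proposition 4.4** *Let $d=5+N$, let $f\in C_c^\infty(\mathbb R^5\times\mathbb R^N)$ be real, and put*
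$$g_{\omega,l}=\frac{1}{2(2\pi)^4}\,\partial_t^4\Delta_lR_\omega f,\qquad\mu_l=2^l/3,$$
*with $R_\omega$ acting on the first five variables. Then $f(y,x)=\sum_l\int_{S^4}g_{\omega,l}(\omega\cdot y,x)\,d\omega$, and for $|\beta|\le d-1$,*
$$\sum_l2^l\mu_l^{N-|\beta|}\int_{S^4}\|D_x^\beta g_{\omega,l}\|_1\,d\omega\le C\|f\|_{d,1,\infty}.\tag{6}$$

**Proof.** The representation is Fourier inversion in $y$. Put $k=d-1-|\beta|$. Every $\omega\in S^4$ has a coordinate with $|\omega_i|\ge1/3$, and $R_\omega\partial_{y_i}^k=\omega_i^k\partial_t^kR_\omega$. The inequalities of Bernstein and Bohr–Favard give
$$\|D_x^\beta g_{\omega,l}\|_1\le C2^{4l}\mu_l^{-k}\sum_{i=1}^5\|\Delta_lR_\omega\partial_{y_i}^kD_x^\beta f\|_1.$$
Note that $N-|\beta|-k=-4$. So (6) follows by applying Lemma 4.3 to $\partial_{y_i}^kD_x^\beta f(\cdot,x)$ and integrating over $x$. □

**Theorem 4.5** *For all $d\ge6$,*
$$\Big(\frac{\mathscr C}{\pi}\Big)^d\le\kappa_d\le d^{c\ln d}\Big(\frac{\mathscr C}{\pi}\Big)^d.$$

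**Proof.** The lower bound is in Proposition 2.2. For the upper bound, Lemma 2.1 allows us to assume $f\in C_c^\infty$. Put $p=N+1=d-4$ and $\tilde g_{\omega,l}(t,x)=g_{\omega,l}(2^{-l-2}t,x/\mu_l)$. This Schwartz function belongs to $B_1$ in the variable $t$. For $\alpha=(\alpha_0,\beta)\in I_p$, we therefore have $|\beta|\le d-1$ and
$$\|D^\alpha\tilde g_{\omega,l}\|_1\le2^{l+2}\mu_l^{N-|\beta|}\|D_x^\beta g_{\omega,l}\|_1.$$
Represent each $\tilde g_{\omega,l}$ by Proposition 4.2 and substitute into
$$f(y,x)=\sum_l\int_{S^4}\tilde g_{\omega,l}(2^{l+2}\omega\cdot y,\ \mu_lx)\,d\omega.$$
The result is an integral combination of elements of $H_d$. By (6), its total weight is at most $p^{c\ln p}\Lambda^p\|f\|_{d,1,\infty}$. Now apply (1). □

**Corollary 4.6** *Let $d\ge6$.*

*(i) Every sample satisfies $d^{-c\ln d}\Lambda^{-d}\max_i|v_i|\le s(z)\le\Lambda^{-d}\sum_i|v_i|$.*

*(ii) For every sample and every $n$, $\ \inf_{f\in span_nH_d}\mathcal E_z(f)\le d^{c\ln d}\Lambda^{2d}s(z)^2/n$.*

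*(iii) For every even $m$, there is a sample with outputs $\pm1$ such that $s(z)\le m\Lambda^{-d}$ and $\inf_{f\in span_nH_d}\mathcal E_z(f)\ge1-2n/m$ for all $n$.*

**Proof.** (i) Combine Theorem 4.5 and Proposition 2.2.

(ii) By the Maurey–Jones–Barron theorem [4], a point in the closed convex hull of a subset of the unit ball of a Hilbert space lies within $n^{-1/2}$ of the combinations of $n$ elements of that subset. Apply this in $\mathbb R^m$ with the mean square norm, and use Theorem 4.5.

(iii) Take collinear inputs with alternating outputs, grouped into $m/2$ consecutive pairs. A half-space separates at most one pair. Each pair not separated by any unit contributes at least $2/m$ to the error. □

## 5 Samples defined by Boolean functions

When the sample has exponential size, the two bounds in Corollary 4.6 (i) have different bases. We now find the correct base for the Boolean cube. By the invariance of the seminorm, we may replace $\{0,1\}^d$ with $\{-1,1\}^d$.

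For a real function $h$ on the cube, let $s(h)$ be the value of $s$ on the corresponding sample; it is subadditive in $h$. Let $h_S=2^{-d}\sum_uh(u)\prod_{j\in S}u_j$ be the Walsh coefficients of $h$, and $\|h\|_2^2=\sum_Sh_S^2$. For a function on $\mathbb R^d$, the same notation refers to its restriction to the cube.

Consider real functions $\phi_0,\phi_1\in B_1$ such that
$$\phi_0\text{ is even},\qquad\phi_1\text{ is odd},\qquad\int\sqrt{\phi_0^2+\phi_1^2}\le1.$$
Let $K$ be the set of all pairs $(p_0,p_1)=(\phi_0(a),\phi_1(a))$, $a>0$, with both entries positive. By (2), $K\subset(0,\Lambda]^2$. For $t\in[0,1]$, put
$$M(t)=\sup_Kp_0^{1-t}p_1^t,\qquad E(t)=t^{-t}(1-t)^{-(1-t)}.$$
The function $\ln M$ is finite, convex and lower semicontinuous on $[0,1]$, hence continuous. Define
$$\Gamma_{\rm typ}=\max_t\frac1{\sqrt2\,M(t)},\qquad\Gamma_{\max}=\max_t\frac1{\sqrt{E(t)}\,M(t)}.$$

**Lemma 5.1** *If $h_S=0$ whenever $|S|\ne td$, then $s(h)\le(\sqrt{E(t)}\,M(t))^{-d}\|h\|_2$.*

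**Proof.** For $(p_0,p_1)\in K$ with corresponding $\phi_0,\phi_1,a$, let
$$f(x)=(p_0^{1-t}p_1^t)^{-d}\sum_Sh_S\prod_{j\notin S}\phi_0(x_j)\prod_{j\in S}\phi_1(x_j).$$
Then $f(au)=h(u)$ on the cube, so $s(h)\le\|f\|_1$ by Bernstein's inequality.

Put $w=\sqrt{\phi_0^2+\phi_1^2}$ and $A_i=\int\phi_i^2/w$. By parity, $\int\phi_0\phi_1/w=0$. The Cauchy–Schwarz inequality with the weight $\prod_jw(x_j)$ gives
$$\|f\|_1\le(p_0^{1-t}p_1^t)^{-d}(A_0^{1-t}A_1^t)^{d/2}\|h\|_2.$$
Since $A_0+A_1\le1$, we have $A_0^{1-t}A_1^t\le1/E(t)$. Now optimize over $K$. □

For the lower bounds, fix $t\in(0,1)$, put $N=d-5$, and write $[j]=\{1,\dots,j\}$. Let $\mathcal S$ be the family of sets $S\subset[N]$ such that $\big||S\cap[j]|-tj\big|\le N^{2/3}$ for all $j\le N$.

A random set containing each element independently with probability $t$ belongs to $\mathcal S$ with probability tending to 1. Each member of $\mathcal S$ has probability $E(t)^{-N}e^{o(N)}$. So $|\mathcal S|=E(t)^Ne^{o(N)}$. Here and below, the terms $o(N)$ may depend on $t$. Let $\mathbf 1=(1,\dots,1)\in\mathbb R^5$.

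**Lemma 5.2** *Let $h:\{-1,1\}^N\to\{-1,1\}$ be uniformly random. With probability tending to 1, all $f\in\mathcal F_d$ satisfy*
$$\Big|\sum_{S\in\mathcal S}h_S\,f(\mathbf 1,\cdot)_S\Big|\le e^{o(N)}\Big(\frac{E(t)M(t)}{\sqrt2}\Big)^N\|f\|_{d,1,\infty}.$$

**Proof.** *Step 1: one variable.* Let $e_i(\phi)=(\phi(1)+(-1)^i\phi(-1))/2$ for $i=0,1$. For $\lambda>0$, let $K_\lambda$ be the closure of the set of pairs $(e_0(\phi_0),e_1(\phi_1))$, where $\phi_0,\phi_1\in B_\lambda$ are real and $\lambda\int\sqrt{\phi_0^2+\phi_1^2}\le1$. This is a convex body in $[-\Lambda,\Lambda]^2$, symmetric in each coordinate.

Replacing $\phi_0$ by its even part and $\phi_1$ by its odd part does not increase the integral. So, by dilation, the maximum of $x_0^{1-t}x_1^t$ over the positive part of $K_\lambda$ is at most $M(t)$. At a maximizer $(p_0,p_1)$, the first-order condition and the symmetry give
$$(1-t)\frac{|x_0|}{p_0}+t\frac{|x_1|}{p_1}\le1\qquad\text{on }K_\lambda.$$
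This inequality persists when we increase $p_0,p_1$ within $(0,\Lambda]$ until $p_0^{1-t}p_1^t=M(t)$.

Put $\sigma_0=p_0/(1-t)$ and $\sigma_1=p_1/t$. Then $\sigma_0^{1-t}\sigma_1^t=E(t)M(t)$, and $|\ln(\sigma_1/\sigma_0)|$ is bounded independently of $\lambda$. By the Hahn–Banach theorem in $L_1(\mathbb R,\mathbb R^2)$, there are functions $\zeta_0,\zeta_1$ with $\zeta_0^2+\zeta_1^2\le1$ such that
$$\ell_i^\lambda(\phi):=\lambda\sigma_i\int\zeta_i\phi\quad\text{equals}\quad e_i(\phi)\quad\text{for }\phi\in B_\lambda.$$

*Step 2: a random estimate.* For each $0\le j\le N$, divide $\mathcal S$ into at most $(N+1)^2$ classes according to $|S\cap[j]|$ and $|S|$. Each class defines a multilinear form $\sum_Sh_S\prod_kw_k(1_S(k))$ in the vectors $w_k=(w_k(0),w_k(1))\in\mathbb R^2$.

For fixed unit vectors, this form is a linear combination of independent signs, and the squares of its coefficients sum to at most $2^{-N}$. By Hoeffding's inequality [8], its modulus exceeds $N2^{-N/2}$ with probability at most $2e^{-N^2/2}$. The norm of the form is at most twice its maximum modulus over vectors from a $1/(2N)$-net of the circle. There are at most $(CN)^N$ such choices. So with probability tending to 1, all these forms have norm at most $2N2^{-N/2}$. Assume that this holds.

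*Step 3: telescoping.* Let $r=N+1$ and $q=1+1/r$. Define
$$L_{\lambda,j}=\sum_{S\in\mathcal S}h_S\ \bigotimes_{k\le j}\ell^{q\lambda}_{1_S(k)}\otimes\bigotimes_{k>j}\ell^{\lambda}_{1_S(k)}.$$
On each class, the product of the factors $\sigma_i$ is constant. By the definition of $\mathcal S$, it equals $(E(t)M(t))^Ne^{O(N^{2/3})}$. So Step 2 bounds the kernel of $L_{\lambda,j}$ pointwise, and uniformly in $\lambda$ and $j$,
$$|L_{\lambda,j}\phi|\le W\lambda^N\|\phi\|_1,\qquad W=e^{o(N)}\big(E(t)M(t)/\sqrt2\big)^N.$$
The difference $L_{\lambda,j}-L_{\lambda,j-1}$ vanishes on $V_{\lambda/q}\phi$, where $V_{\lambda/q}$ acts in the $j$-th variable. Hence (3) gives
$$|(L_{\lambda,j}-L_{\lambda,j-1})\phi|\le CNW\lambda^{-1}\|\partial_j^{N+1}\phi\|_1.$$
We have $L_{\lambda,N}=L_{q\lambda,0}$. If $\hat\phi$ has compact support, then $L_{\lambda,0}\phi=\sum_{\mathcal S}h_S\phi_S$ for large $\lambda$. Summing over $j$ and over $\lambda=\mu,q\mu,q^2\mu,\dots$, we get for every $\mu>0$
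$$\Big|\sum_{S\in\mathcal S}h_S\phi_S\Big|\le CN^2W\Big(\mu^N\|\phi\|_1+\mu^{-1}\sum_j\|\partial_j^{N+1}\phi\|_1\Big).\tag{7}$$
By density, (7) holds for all Schwartz functions.

*Step 4: summation over scales.* By Lemma 2.1, assume $f\in C_c^\infty$, and decompose it as in Proposition 4.4. Apply (7) to $\phi=g_{\omega,l}(\omega\cdot\mathbf 1,\cdot)$ with $\mu=\mu_l$. By (2), $\|D^\beta\phi\|_1\le\Lambda2^{l+2}\|D_x^\beta g_{\omega,l}\|_1$. Integration over $\omega$, summation over $l$ and (6) finish the proof. □

**Theorem 5.3** *Let $h$ range over the functions $\{-1,1\}^d\to\{-1,1\}$, and let $d\to\infty$.*

*(i) For uniformly random $h$, $\ s(h)^{1/d}\to\Gamma_{\rm typ}$ in probability.*

*(ii) $\max_hs(h)^{1/d}\to\Gamma_{\max}$.*

*(iii) $\sqrt2/\Lambda<\Gamma_{\rm typ}\le(2+\sqrt2)\pi$ and $\Gamma_{\rm typ}\le\Gamma_{\max}\le2/\Lambda$.*

**Proof.** Split $h$ into $d+1$ parts according to $|S|$. Each part has norm at most 1, so Lemma 5.1 gives $s(h)\le(d+1)\Gamma_{\max}^d$. For random $h$, the part with $|S|=td$ has expected squared norm $2^{-d}\binom d{td}\le(E(t)/2)^d$. So the expectation of $s(h)$ is at most $(d+1)\Gamma_{\rm typ}^d$. With Markov's inequality, this proves the upper bounds in (i) and (ii).

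For the lower bounds, fix $t\in(0,1)$ and let $h$ be random. Put $h'=h(\mathbf 1,\cdot)$ and $\delta=|\mathcal S|2^{-N}$. Let $G$ be the orthogonal projection of $h'$ onto the span of the Walsh characters indexed by $\mathcal S$. The variable $\|G\|_2^2$ has mean $\delta$ and variance at most $2\delta^2/|\mathcal S|$. Each value $G(u)$ is a combination of independent signs whose squared coefficients sum to $\delta$. By the inequalities of Chebyshev and Hoeffding, with probability tending to 1,
$$\|G\|_2^2\ge\delta/2,\qquad\max_u|G(u)|\le N\sqrt\delta,$$
and the conclusion of Lemma 5.2 holds for $h'$.

If $f$ interpolates $h$, the sum in Lemma 5.2 equals $\|G\|_2^2$. Since $\delta=(E(t)/2)^Ne^{o(N)}$, this gives
$$s(h)\ge e^{-o(N)}\big(\sqrt2\,M(t)\big)^{-N}.$$
If instead $f$ interpolates $h^*(y,u)=\operatorname{sgn}G(u)$, with $\operatorname{sgn}0=1$, the sum equals the mean of $|G|$. This mean is at least $\|G\|_2^2/\max|G|\ge\sqrt\delta/(2N)$. Thus
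$$s(h^*)\ge e^{-o(N)}\big(\sqrt{E(t)}\,M(t)\big)^{-N}.$$
As $t\in(0,1)$ is arbitrary and $M$ is continuous, (i) and (ii) follow.

(iii) The bounds on $\Gamma_{\max}$ follow from $E\le2$, part (ii) and Proposition 2.2.

For the strict inequality, we show that $M(1/2)<\Lambda/2$. By (2) and parity, every pair in $K$ satisfies
$$p_0+p_1\le\Lambda\|\phi_0+\phi_1\|_1=\Lambda\int\max(|\phi_0|,|\phi_1|)\le\Lambda.$$
Suppose that $\sqrt{p_0p_1}\to\Lambda/2$ along a sequence. Then $p_0,p_1\to\Lambda/2$ and
$$\int\Big(\sqrt{\phi_0^2+\phi_1^2}-\max(|\phi_0|,|\phi_1|)\Big)\to0.$$
But $|\phi_i'|\le\Lambda$, so eventually both functions take values in $[\Lambda/4,\Lambda]$ on $[a-\frac18,a+\frac18]$. The integrand is then bounded away from zero on that interval, a contradiction.

For the upper bound on $\Gamma_{\rm typ}$, choose $a>0$ with $\operatorname{sinc}a=\rho=\sqrt2-1$. Let
$$\eta(x)=\zeta\operatorname{sinc}\frac{x-a}2+\bar\zeta\operatorname{sinc}\frac{x+a}2,\qquad\zeta=\frac{\cos(\pi/8)}{1+\rho}+i\,\frac{\sin(\pi/8)}{1-\rho}.$$
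Then $\eta^2\in B_1$ has an even real part and an odd imaginary part, and $\eta(a)^2=e^{i\pi/4}$. By Plancherel's theorem,
$$\int|\eta|^2=4\pi\,\frac{1-\rho/\sqrt2}{1-\rho^2}=(2+\sqrt2)\pi.$$
So $\sqrt2\,M(t)\ge1/((2+\sqrt2)\pi)$ for all $t$. □

## 6 Discussion

Corollary 4.6 gives an exact threshold for the growth of the seminorm. All samples with $s(z)\le S_d$ can be fitted with error at most $1/2$ by networks with $e^{o(d)}$ Heaviside perceptrons if and only if
$$\limsup_{d\to\infty}S_d^{1/d}\le\pi/\mathscr C=5.8077\ldots$$
The sufficient condition $S_d\le1/k_d$ of [12] has base $1.5203\ldots$. By Corollary 4.6 (i), that condition forces all outputs to have modulus at most $(0.262+o(1))^d$. Data with outputs of unit size first appear at the base $\pi/\mathscr C$.

Theorem 5.3 shows a limit to what the seminorm can say about Boolean data. For almost all Boolean functions, the least seminorm has base $\Gamma_{\rm typ}$, which lies between $8.21$ and $10.73$. Since $(\Lambda\Gamma_{\rm typ})^2>2$, the bound $\kappa_d^2s(z)^2/n$ exceeds 1 for all $n$ up to the sample size $2^d$, even though its constant is optimal.

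Two questions remain open. We have located $\kappa_d/\Lambda^d$ only between 1 and $d^{c\ln d}$, and we do not know whether it is bounded by a polynomial. We also have no closed forms for $\Gamma_{\rm typ}$ and $\Gamma_{\max}$.
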